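\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Prob}{Probability}
\newcommand{\E}{\mathbb E}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Gaussian Multipliers Stabilize Elimination with No Pivoting:
A Proof by Appending One Column}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pan, Qian and Yan that a Gaussian
multiplier makes Gaussian elimination with no pivoting, and its block version,
numerically safe with high probability. Earlier proofs reduce the theorem to
tail estimates for the extreme singular values of a Gaussian matrix and then
quote those estimates. We need neither the reduction nor the quotations. We
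append one random column to a leading block of the product. By symmetry the
enlarged block has a uniformly distributed null vector, whatever the input
matrix. One inner product then shows that the block is nonsingular and bounds
its inverse, with a tail of optimal order. The same bound supports low-rank
approximation with no oversampling.
\end{abstract}

\section{Introduction}\label{sintro}

\subsection{Overview}

Let $A$ be a fixed matrix and let $H$ be {\em Gaussian}, that is, have
independent standard normal entries. Pan, Qian and Yan \cite{PQY15} showed that,
with high probability, passing from $A$ to $AH$
\begin{itemize}
\item removes the need for pivoting in Gaussian and block Gaussian elimination
if $A$ is nonsingular and well-conditioned, and
\item yields a close rank-$r$ approximation of $A$ if $A$ has numerical rank $r$
and $H$ has just $r$ columns.
\end{itemize}
The first claim is their main theorem, and the second is its extension. We prove
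both from the orthogonal invariance of the Gaussian distribution and elementary
properties of one normal variable.

\subsection{Elimination with no pivoting: the theorem and the idea of the proof}

We abbreviate Gaussian elimination with no pivoting as {\em GENP}. Its pivots,
and the pivot blocks of block elimination, are controlled by the leading blocks
of the matrix. The main theorem \cite[Corollaries 5.2 and 5.3]{PQY15} says that
if $A$ is nonsingular and well-conditioned, then all square leading blocks of
$AH$ are nonsingular with probability 1 and well-conditioned with probability
near 1. Our Corollary \ref{comain} proves this with explicit constants.

The difficulty is to bound from below the least singular value $\sigma$ of a
leading block $B$. Append to $B$ the column ${\bf b}$ that one more column of
the multiplier would produce. The columns are now dependent,
\[
B{\bf x}+\xi{\bf b}={\bf 0},
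\]
and by symmetry the direction of $({\bf x},\xi)$ is uniform. Thus $|\xi|$ is
rarely much smaller than the other coordinates. Multiplication by the left
singular vector ${\bf u}$ associated with $\sigma$ gives
\[
|\xi|\,|{\bf u}^T{\bf b}|\le \sigma\,\|{\bf x}\|.
\]
Given $B$, the variable ${\bf u}^T{\bf b}$ is normal with standard deviation at
least $1/\|A^{-1}\|$. Hence $\sigma$ is rarely small.

\subsection{Related works}\label{srel}

The shortest earlier proof known to us is due to Pan and Zhao
\cite[Theorem 4.3 and Corollary 4.1]{PZ17}. They use the singular value
decomposition (SVD) to pass to a square Gaussian matrix. They then quote Sankar,
Spielman and Teng \cite[Theorem 3.3]{SST06} for the norm of its inverse and
Davidson and Szarek \cite[Theorem II.7]{DS01} for the norm of the multiplier.
The original proof in \cite{PQY15} has a longer reduction and quotes
\cite{CD05}, which rests on the joint density of the singular values. The
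following table compares the proof of \cite{PZ17}, including the results that it
quotes, with ours.

\begin{center}
\small
\begin{tabular}{|p{0.19\textwidth}|p{0.42\textwidth}|p{0.27\textwidth}|}
\hline
{\bf Task} & {\bf Earlier proof} & {\bf This proof}\\ \hline
Nonsingularity & Zero set of a determinant & No separate step\\ \hline
Removal of $A$ & SVD of its first $k$ rows & No separate step\\ \hline
Inverse of a block & Columns of the inverse as reciprocal distances to
hyperplanes; a random test vector; comparison of a spherical coordinate with a
normal variable & One appended column and its null vector\\ \hline
Norm of $H$ & Gaussian comparison and concentration inequalities &
Two scalar Gaussian integrals\\ \hline
\end{tabular}
\end{center}

Several of our ingredients are known. Estimating a norm with a random test
vector goes back at least to Dixon \cite{D83}. Our appended column plays that
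role, and the last step of our Theorem \ref{thmin}, which intersects two
independent events, is taken from \cite{SST06}. This is why we obtain the same
constant 2.35. The argument of \cite{SST06} also covers nonzero means, which the
present theorem does not require.

The uniform distribution of the null vector of a Gaussian matrix is classical.
Urschel \cite[Lemma 3.1]{U26} uses it to study entry growth in GENP, and the
same paper bounds this growth under random orthogonal multipliers. Nguyen and Vu
\cite[Section 4]{NV16} use the above linear dependence in the opposite
direction: they bound a coordinate of a null vector by means of known estimates
for singular values. Our observation is that the law of the null vector does not
depend on $A$, so that it can serve as the starting point for the product $AH$
itself.

Our proof of Theorem \ref{thmax} is a Gaussian variant of the averaging of
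moment generating functions in \cite{LPC25}. The deterministic step in Section
\ref{slra} is a simple form of the argument for \cite[Theorem 9.1]{HMT11}.

\subsection{Organization of the paper}

Section \ref{sdef} fixes notation, and Section \ref{sbge} relates pivot blocks
to leading blocks. Section \ref{ssv} contains all the probabilistic work. We
deduce the main theorem in Section \ref{smain} and its extension in Section
\ref{slra}, and we conclude in Section \ref{sconcl}.

\section{Some definitions and basic facts}\label{sdef}

All matrices are real. $A_{k,l}$ is the leading $k\times l$ block of $A$, and
$(B~|~{\bf b})$ is the matrix $B$ with the column ${\bf b}$ appended. We write
$\|A\|$ for the spectral norm, $\sigma_j(A)$ for the $j$th largest singular
value (zero if $j>\rank A$), and $\kappa(A)=\|A\|\,\|A^{-1}\|$. A matrix is
{\em strongly nonsingular} if none of its square leading blocks is singular.

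A $k\times n$ matrix $M$ with $k\le n$ satisfies
$\sigma_k(M)=\min_{\|{\bf u}\|=1}\|{\bf u}^TM\|$. Padding ${\bf u}$ with zeros
shows that, for a nonsingular $n\times n$ matrix $A$,
\begin{equation}\label{eqrows}
\sigma_k(A_{k,n})\ge\sigma_n(A)=1/\|A^{-1}\|.
\end{equation}

We use the following textbook facts.

\begin{fact}\label{fainv} {\rm (Orthogonal invariance.)}

(i) If $H$ is Gaussian and a fixed matrix $U$ has orthonormal columns, then
$HU$ and $U^TH$ are Gaussian whenever they are defined.

(ii) A random unit vector whose law is invariant under all orthogonal maps is
distributed as a Gaussian vector divided by its length.
\end{fact}

By conditioning, part (i) also holds for a random $U$ independent of $H$, and
the product is then independent of $U$. Singular vectors of a random matrix are
always chosen by a fixed measurable rule.

\begin{fact}\label{fascal}
A standard normal variable $z$ satisfies, for all $a\ge0$,
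\[
\Prob\{|z|\le a\}\le a\sqrt{2/\pi},\qquad \Prob\{|z|\ge 3/4\}>0.453,
\]
\[
\E\, e^{az}=e^{a^2/2},\qquad \E\, e^{z^2/4}=\sqrt2 .
\]
\end{fact}

\section{Pivot blocks of block Gaussian elimination and GENP}\label{sbge}

Let $X$ be a strongly nonsingular $r\times r$ matrix. For $0<j<k\le r$ write
\begin{equation}\label{eqschur}
X_{k,k}=\begin{pmatrix}X_{j,j}&C\\ D&E\end{pmatrix},\qquad
S(j,k)=E-DX_{j,j}^{-1}C,
\end{equation}
and put $S(0,k)=X_{k,k}$. By the block inversion formula, the {\em Schur
complement} $S(j,k)$ is nonsingular, and its inverse is the trailing block of
order $k-j$ of $X_{k,k}^{-1}$.

Block Gaussian elimination starts from $X=S(0,r)$. It splits the current matrix
into a leading block and the Schur complement of that block, and treats both
recursively. We call all the resulting matrices {\em pivot blocks}. GENP is the
case where each leading block that is split off has order 1.

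\begin{theorem}\label{thpiv} {\rm (Cf. \cite[Theorem 3.2]{PQY15}.)}
Suppose that $\|X\|\le N$ and $\|X_{k,k}^{-1}\|\le N_-$ for $k=1,\dots,r$. Then
every pivot block $S$ is nonsingular and satisfies $\|S^{-1}\|\le N_-$ and
$\|S\|\le N+N^2N_-$.
\end{theorem}

\begin{proof}
For $j<i<k$, the leading block of order $i-j$ of $S(j,k)$ is $S(j,i)$ by
(\ref{eqschur}). Its Schur complement in $S(j,k)$ equals $S(i,k)$, because both
have as their inverse the trailing block of order $k-i$ of $X_{k,k}^{-1}$. Thus
every pivot block has the form $S(j,k)$. Both bounds follow because a submatrix
has no larger norm than the matrix.
\end{proof}

\section{Extreme singular values via one additional Gaussian vector}\label{ssv}

The next theorem is the core of the proof.

\begin{theorem}\label{thmin}
Suppose that $M$ is a fixed $k\times n$ matrix of rank $k$, $H$ is an
$n\times k$ Gaussian matrix, and $\epsilon\ge0$. Then
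\[
\Prob\{\sigma_k(MH)\le\epsilon\,\sigma_k(M)\}\le 2.35\,\epsilon\sqrt k .
\]
\end{theorem}

\begin{proof}
Append an independent Gaussian column ${\bf h}$ to $H$. The $k\times(k+1)$
matrix $W=M(H~|~{\bf h})$ has a nonzero null space. Given $H$ and ${\bf h}$,
draw ${\bf w}=({\bf x},\xi)\in\mathbb R^k\times\mathbb R$ uniformly from the
unit vectors of this space.

For a fixed orthogonal matrix $U$, the matrix $WU$ has the law of $W$, and so
$U^T{\bf w}$ has the law of ${\bf w}$. Hence ${\bf w}$ is distributed as the
direction of a Gaussian vector
$({\bf g},\gamma)\in\mathbb R^k\times\mathbb R$. For $a\ge0$ this gives
\begin{equation}\label{eqnull}
\begin{aligned}
\Prob\{|\xi|\le a\|{\bf x}\|\}&=\Prob\{|\gamma|\le a\|{\bf g}\|\}\\
&\le a\sqrt{2/\pi}\;\E\|{\bf g}\|\le a\sqrt{2k/\pi}.
\end{aligned}
\end{equation}

Let ${\bf u}$ be a unit vector, depending only on $H$, such that
$\|{\bf u}^TMH\|=\sigma_k(MH)$. Then $z={\bf u}^TM{\bf h}/\|{\bf u}^TM\|$ is
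standard normal and independent of $H$. Multiplying the equation
$MH{\bf x}+\xi M{\bf h}={\bf 0}$ by ${\bf u}^T$, we obtain
\[
\sigma_k(M)\,|z|\,|\xi|\le|\xi\,{\bf u}^TM{\bf h}|=|{\bf u}^TMH{\bf x}|
\le\sigma_k(MH)\,\|{\bf x}\| .
\]
Thus the two independent events $\sigma_k(MH)\le\epsilon\,\sigma_k(M)$ and
$|z|\ge3/4$ together force $|\xi|\le\frac43\epsilon\|{\bf x}\|$. By
(\ref{eqnull}), the probability $p$ of the first event satisfies
$0.453\,p\le\frac43\epsilon\sqrt{2k/\pi}$, and so $p\le2.35\,\epsilon\sqrt k$.
\end{proof}

\begin{remark}
The proof inverts no matrix and allows a null space of any positive dimension.
So the almost sure nonsingularity of $MH$ is a conclusion, namely the case
$\epsilon=0$. No independence of ${\bf w}$ from $z$ or $H$ is used.
\end{remark}

An additional Gaussian vector also bounds the largest singular value.

\begin{theorem}\label{thmax}
Suppose that $H$ is an $n\times r$ Gaussian matrix and $t\ge0$. Then
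\[
\Prob\{\|H\|\ge t\}\le 2^{(n+r)/2}e^{-t^2/8}.
\]
\end{theorem}

\begin{proof}
Let ${\bf h}\in\mathbb R^r$ be an independent Gaussian vector, and let $z$ be
its coordinate along a top right singular vector of $H$. Then $z$ is standard
normal and independent of $H$, while ${\bf g}=H{\bf h}/\|{\bf h}\|$ is Gaussian
and independent of ${\bf h}$. Moreover
\[
z\,\|H\|\le\|H{\bf h}\|=\|{\bf g}\|\,\|{\bf h}\|
\le(\|{\bf g}\|^2+\|{\bf h}\|^2)/2 .
\]
By Fact \ref{fascal},
\[
\E\,e^{\|H\|^2/8}=\E\,e^{z\|H\|/2}
\le\E\,e^{(\|{\bf g}\|^2+\|{\bf h}\|^2)/4}=2^{(n+r)/2}.
\]
Markov's inequality completes the proof.
\end{proof}

\section{Gaussian multipliers for GENP and block Gaussian elimination}\label{smain}

\subsection{The main theorem}

\begin{corollary}\label{comain}
Suppose that $A$ is a nonsingular $n\times n$ matrix, $H$ is an $n\times r$
Gaussian matrix, $r\le n$, and $0<\delta<1/2$. Write
\[
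\alpha=\sqrt{8\ln(2^n/\delta)},\qquad \beta=2.35\,r^{3/2}/\delta .
\]

(i) The matrix $AH$ is strongly nonsingular with probability 1.

(ii) For every $k\le r$ and $t>0$,
\[
\Prob\{\|(AH)_{k,k}^{-1}\|\ge t\,\|A^{-1}\|\}\le2.35\sqrt k/t .
\]

(iii) With probability at least $1-2\delta$, for all $k=1,\dots,r$ at once,
\[
\|(AH)_{k,k}\|\le\alpha\|A\|,\qquad \|(AH)_{k,k}^{-1}\|\le\beta\|A^{-1}\|,
\]
and hence $\kappa((AH)_{k,k})\le\alpha\beta\,\kappa(A)$.

(iv) On the same event, GENP and every block Gaussian elimination of
$(AH)_{r,r}$ run to completion, and all their pivot blocks $S$ satisfy
\[
\|S\|\le\alpha\,(1+\alpha\beta\,\kappa(A))\,\|A\|,\qquad
\|S^{-1}\|\le\beta\|A^{-1}\| .
\]
\end{corollary}

\begin{proof}
Since $(AH)_{k,k}=A_{k,n}H_{n,k}$, Theorem \ref{thmin} applies with $M=A_{k,n}$.
In view of (\ref{eqrows}), it gives part (i) for $\epsilon=0$ and part (ii) for
$\epsilon=1/t$. For $t=\beta$, the $r$ probabilities in part (ii) sum to at most
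$\delta$. Also $\|(AH)_{k,k}\|\le\|A\|\,\|H\|$ for all $k$, and
$\Prob\{\|H\|\ge\alpha\}\le\delta$ by Theorem \ref{thmax}. This proves part
(iii). Theorem \ref{thpiv} then gives part (iv).
\end{proof}

For $r=n$ and fixed $\delta$, every leading block has condition number
$O(n^2)\,\kappa(A)$. Part (iv) is numerical safety in the sense of
\cite[Remark 3.1]{PQY15}. Transposition gives the same results for a Gaussian
multiplier on the left. The proof of the main theorem is now complete.

\subsection{Comparison with the original statement}

In \cite[Corollary 5.2]{PQY15} the bounds are expressed through norms of
Gaussian matrices. We did not need this form, but we record it so that the whole
original statement is covered. The argument is that of \cite{PZ17}.

\begin{fact}\label{facomp}
Under the assumptions of Corollary \ref{comain}, for every $k\le r$ there is a
$k\times k$ Gaussian matrix $G$ such that, with probability 1,
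\[
\|(AH)_{k,k}\|\le\|A_{k,n}\|\,\|H_{n,k}\|,\qquad
\|(AH)_{k,k}^{-1}\|\le\|A^{-1}\|\,\|G^{-1}\| .
\]
\end{fact}

\begin{proof}
The first bound is immediate. For the second, take a thin SVD
$A_{k,n}=S\Sigma T^T$ and put $G=T^TH_{n,k}$. Then $(AH)_{k,k}=S\Sigma G$, and
(\ref{eqrows}) applies.
\end{proof}

\begin{remark}
Part (iii) of \cite[Corollary 5.2]{PQY15} is printed with the pseudo-inverse of
an $n\times k$ Gaussian matrix in place of $G^{-1}$. That version fails for
$A=I_n$ and $k=1<n$, because one entry of a Gaussian column is almost surely
smaller in modulus than the length of the column. The correction is due to
\cite[Remark 4.2]{PZ17}.
\end{remark}

\begin{remark}
Part (ii) of Corollary \ref{comain} is exactly the bound that \cite{PZ17}
obtains by quoting \cite{SST06}. Its order $\sqrt k/t$ is optimal already for
$A=I_n$ \cite{E88}. At $t=k/x^2$, for $k\ge2$, the probability bound stated in
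\cite[Theorem 5.4]{PQY15} is $x$. Ours is $2.35x^2/\sqrt k$, which is smaller
for all $0<x\le0.6$.

Our arguments do not give the best numerical constants. These are 1 in place of
2.35 \cite{E88}, and $2\sqrt n$ in place of the leading term
$\sqrt{8n\ln2}<2.36\sqrt n$ of $\alpha$ \cite{DS01}. The main theorem does not
depend on them, and Fact \ref{facomp} transfers them to $AH$ if they are wanted.
\end{remark}

\section{Low-rank approximation with no oversampling}\label{slra}

Let $A$ be an $m\times n$ matrix of rank at least $r$, and write
$\sigma_j=\sigma_j(A)$. Split its SVD as $A=S\Sigma T^T+\bar A$, where the
$r\times r$ diagonal matrix $\Sigma$ holds the $r$ largest singular values, $S$
and $T$ hold the associated singular vectors, and $\|\bar A\|=\sigma_{r+1}$.

\begin{theorem}\label{thlra}
Let $H$ be an $n\times r$ Gaussian matrix, and let $P$ be the orthogonal
projector onto the range of $AH$. With probability 1, the matrix $G=T^TH$ is
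nonsingular, $P$ has rank $r$, and
\[
\|S-PS\|\le\mu\,\sigma_{r+1}/\sigma_r,\qquad
\|A-PA\|\le(1+\mu)\,\sigma_{r+1},
\]
where $\mu=\|H\|\,\|G^{-1}\|$. For $\delta$ and $\alpha$ as in Corollary
\ref{comain}, we have $\mu\le2.35\,\alpha\sqrt r/\delta$ with probability at
least $1-2\delta$.
\end{theorem}

\begin{proof}
The claims about $G$ and $\mu$ follow from Theorem \ref{thmin} with $M=T^T$ and
from Theorem \ref{thmax}. The matrix $AH$ has rank $r$ because
$S^TAH=\Sigma G$. The projector $I-P$ annihilates
$AHG^{-1}=S\Sigma+\bar AHG^{-1}$, and therefore
\[
\|(I-P)S\Sigma\|=\|(I-P)\bar AHG^{-1}\|\le\mu\,\sigma_{r+1}.
\]
The first bound follows from $\|\Sigma^{-1}\|=1/\sigma_r$, and the second from
$(I-P)A=(I-P)S\Sigma T^T+(I-P)\bar A$.
\end{proof}

\begin{remark}
This proves \cite[Corollary 7.3]{PQY15}. The bound on $\|A-PA\|$ in
\cite[Corollary 7.2]{PQY15} has the larger factor
$2\sqrt2\,\|H\|_F\|G^{-1}\|\,\sigma_1/\sigma_r$ in place of $\mu$, where
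$\|H\|_F$ is the Frobenius norm. It also has a second-order remainder, which
comes from a perturbation theorem for the QR factorization. The proof above does
not use that theorem.
\end{remark}

\section{Conclusions}\label{sconcl}

The input matrix acts on the multiplier from the left, and so it leaves intact
the invariance of the product under rotations from the right. After one column
is appended to a leading block, this invariance determines the law of a null
vector. That law gives both the nonsingularity of the block and the tail bound
for its inverse. Together with an elementary bound on the norm of the
multiplier, this suffices for GENP, for block Gaussian elimination, and for
low-rank approximation with no oversampling. Circulant and other structured
multipliers lack this invariance, and the argument does not apply to them.

\end{document}
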